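\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dec}{\widehat{\bm{\theta}}}

\begin{document}

\title{Adaptive Social Learning at the Causal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive social learning, networked agents must identify a hypothesis from streaming data and recover quickly when it changes. Existing analyses describe particular strategies on a network of fixed size, where the steady-state error probability decays exponentially with the adaptation time $T$. This work determines the best trade-off attainable by \emph{any} strategy, uniformly over networks of \emph{any} size. It is governed by one quantity, the Kullback-Leibler information $I_k(T)$ in the observations that can be collected and carried to agent $k$ within $T$ steps. First, no strategy that adapts in $T$ steps has steady-state error below $\exp\{-I_k(T+O(\sqrt T))\}$. Second, and mainly, a single strategy attains $\exp\{-I_k(T-O(T^{10/11}))\}$ at all agents and for all pairs of hypotheses at once. This holds on every connected bounded-degree network with doubly stochastic weights in which the hypotheses are identifiable within bounded range, even if the topology changes at every step. The strategy adds a veto mechanism to diffusion. It uses messages of $O(\log T)$ bits and needs neither identifiers nor knowledge of the graph. The optimal error exponent has order $T^{1+d}$ on $d$-dimensional grids, where the standard algorithm with symmetric weights gives at most about $T^{1+d/2}$. On trees, the gain in adaptation time is exponential.
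\end{abstract}

\section{Introduction and Motivation}
\IEEEPARstart{I}{n} social learning, $N$ agents observe private data streams whose distribution depends on an unknown hypothesis, and each agent tries to identify that hypothesis by talking to its neighbors~\cite{Nedic,Lalitha}. Traditional strategies drive the error probability to zero, but the longer they run, the longer they take to notice a change. Bordignon, Matta, and Sayed~\cite{ASL} exposed this problem and introduced Adaptive Social Learning (ASL), which discounts old evidence through a step-size $\delta$. They proved that ASL adapts in a time $T$ of order $1/\delta$ and that its steady-state error probability is exponentially small in $1/\delta$, hence in $T$.

This law leaves two questions open. It describes one algorithm, so it does not say how much accuracy \emph{must} be paid for a given adaptation time. It is also obtained by letting $\delta\to0$ on a fixed network, so that the agents mix their evidence completely long before they react. A large network has to react before that can happen, and its geometry should then matter.

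As an example, consider many weather stations connected in a binary tree. Suppose that a station at a leaf must notice within $T$ steps that the sun has given way to rain. About $2^{T/2}$ stations are close enough to inform it in time. We will see that under ASL, for every step-size and every doubly stochastic combination matrix, at least half of the leaves do no better than if they had $O(T^2)$ observations.

It is not obvious that a simple local rule can recover the remaining evidence on a general graph. Forwarding all observations requires messages that grow with the number of agents in range. Adding up evidence along the way requires routes that count each observation once for each receiver, and no such routes are available when the topology is unknown and changing. Averaging needs no routes, but it moves evidence only as fast as a random walk.

We show that the evidence can nevertheless be recovered, with a vanishing relative loss in time. Our results are: $i)$ a lower bound on the error probability of every strategy (Theorem~\ref{th:converse}); $ii)$ a strategy with short messages that meets this bound on all networks in our class, which is the main result (Theorem~\ref{th:main}); $iii)$ the resulting optimal adaptation time, including its leading constant (Corollary~\ref{cor:law}); $iv)$ a proof that anonymous strategies with short messages cannot in general reach the same accuracy already at the end of the adaptation time (Theorem~\ref{th:transient}); and $v)$ polynomial and exponential gaps between ASL and the optimum (Theorem~\ref{th:asl}).

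Earlier work on adaptive decisions has studied diffusion detectors~\cite{Matta}, the best combination policy for ASL~\cite{Hu}, likelihood ratios with barriers for a single agent~\cite{Marano}, Markovian hypotheses~\cite{Kayaalp,Khammassi}, and consensus-based change detection~\cite{Liu}. To our knowledge, none of it gives a matching converse and strategy uniformly in the network size. Three lines of work are close to our methods. Carpentiero, Scala, Matta, and Sayed~\cite{Carpentiero} use the observations that can physically reach an agent as a benchmark. For a static hypothesis and a fixed network, they show that decentralization costs a constant factor in error probability. Our converse combines this benchmark with a classical change-of-measure argument~\cite{Lorden,Lai}. Mei~\cite{Mei} showed that, for a fixed number of sensors reporting to a fusion center, requiring \emph{unanimity} of local tests is first-order optimal for change detection. We borrow this idea, and the main difficulty is to make it work when the number of voters can be exponential in $T$. Finally, Mitra, Richards, and Sundaram~\cite{Mitra} propagate minima of beliefs to learn a static hypothesis at the rate of the most informative agent.

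\section{Background and Problem Formulation}
The hypotheses form the set $\Theta=\{1,\ldots,H\}$. At time $i=1,2,\ldots$, agent $k$ observes $\bm{\xi}_{k,i}$, which has likelihood $L_k(\cdot|\theta)$ if $\theta$ is in force. Random quantities are in bold, and $\P_\theta$, $\E_\theta$ refer to data generated under $\theta$. The log-likelihood ratios and the Kullback-Leibler (KL) divergences are
\begin{equation}
\bm{x}_{k,i}(\theta,\theta')\triangleq\log\frac{L_k(\bm{\xi}_{k,i}|\theta)}{L_k(\bm{\xi}_{k,i}|\theta')},
\qquad
D_k(\theta,\theta')\triangleq\E_\theta[\bm{x}_{k,i}(\theta,\theta')].
\end{equation}

\begin{assumption}[{\bf Data}]\label{as:data}
Given the hypotheses in force, the observations are independent over time and across agents. The likelihoods of each agent are positive on its observation space, and $\E_\theta[\bm{x}^2_{k,i}(\theta,\theta')]\le\sigma^2$ for all $k,\theta,\theta'$.~\hfill$\square$
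\end{assumption}

In particular, $0\le D_k\le\sigma$. The network at time $i$ is described by a deterministic combination matrix $A_i=[a_{\ell k,i}]$. Agent $k$ hears from the agents in $\mathcal{N}_{k,i}=\{\ell:a_{\ell k,i}>0\}$.

\begin{assumption}[{\bf Network}]\label{as:net}
Every $A_i$ is doubly stochastic and irreducible, has a positive diagonal, and has all its positive entries at least $a>0$.~\hfill$\square$
\end{assumption}

Any sequence of connected undirected graphs with degrees at most $\Delta$ qualifies: put weight $a=1/(\Delta+1)$ on each link and the remainder on the self-loop. For $0\le m<i$, let
\begin{equation}
P_{i,m}\triangleq A_{i-m}A_{i-m+1}\cdots A_i,
\qquad
\B_{k,i}(m)\triangleq\{\ell:[P_{i,m}]_{\ell k}>0\}.
\end{equation}
We take $P_{i,-1}$ to be the identity, so that $\B_{k,i}(-1)=\{k\}$. The set $\B_{k,i}(m)$ contains the agents whose observation at time $i-m$ can reach $k$ by time $i$. It grows with $m$. In a static network it is the ball of radius $m+1$ around $k$.

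\begin{assumption}[{\bf Identifiability within bounded range}]\label{as:id}
There are an integer $r\ge0$ and a number $\underline D>0$ such that $\sum_{\ell\in\B_{k,i}(r)}D_\ell(\theta,\theta')\ge\underline D$ for all $k$, all $i>r$, and all $\theta\ne\theta'$.~\hfill$\square$
\end{assumption}

For one given network, the choice $r=N-1$ reduces this to the usual global identifiability. Individual agents may be completely uninformative.

Unless stated otherwise, constants and the phrase ``for large $T$'' depend only on $(\sigma,a,r,\underline D,H)$, and also on $\epsilon$ when it appears as a subscript. \emph{They do not depend on $N$, on the graphs, or on the agent.}

\subsection{Adaptation and Learning}
At time $i$, every agent observes its datum, sends messages over the links of $A_i$, and, after receiving its neighbors' messages, makes a decision $\dec_{k,i}\in\Theta$. A \emph{strategy} is any rule of this form. It may be randomized, use unlimited memory and messages, and be tailored to the graphs and likelihoods. ASL is one example. On a static network, it picks the hypothesis with the largest belief, and its log-belief ratios obey~\cite{ASL}
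\begin{equation}\label{eq:asl}
\bm{\lambda}_{k,i}(\theta,\theta')=\sum_{\ell}a_{\ell k}\big[(1-\delta)\bm{\lambda}_{\ell,i-1}(\theta,\theta')+\delta\,\bm{x}_{\ell,i}(\theta,\theta')\big]
\end{equation}
from fixed finite initial values.

{\em - Learning}. When $\theta_0$ stays in force, the steady-state probability of choosing $\theta\neq\theta_0$ is
\begin{equation}
p_k(\theta|\theta_0)\triangleq\limsup_{i\to\infty}\P_{\theta_0}[\dec_{k,i}=\theta].
\end{equation}

{\em - Adaptation}. Agent $k$ \emph{adapts within $T$ steps with tolerance $\epsilon$} if the following holds for every $i_0\ge0$ and every $\theta$. Whatever was observed up to time $i_0$, if the later data follow $\theta$, then $\P[\dec_{k,i}\ne\theta]\le\epsilon$ for all $i\ge i_0+T$.

Our lower bounds on $p_k$ use only a weak consequence of this definition. Let $\mathbb{Q}_i$ be the law under which the data follow $\theta_0$ up to time $i-T$ and $\theta$ afterward. The consequence is
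\begin{equation}\label{eq:switch}
\mathbb{Q}_i[\dec_{k,i}=\theta]\ge1-\epsilon\quad\text{for all sufficiently large } i.
\end{equation}
A stricter notion of adaptation, also used in~\cite{ASL}, is examined in Sec.~\ref{sec:transient}.

\section{Diffusion-with-Veto Strategy}
The Diffusion-with-Veto (DV) strategy has one design parameter, the desired adaptation time $T$. Set
\begin{equation}\label{eq:param}
\delta=T^{-4/5},\qquad \eta=T^{-1/11},\qquad W=\lceil2\delta^{-1}\log T\rceil,\qquad R=T-W.
\end{equation}
Agent $k$ stores a number $\bm{z}_{k,i}(\theta,\theta')\in[-2T,2T]$ for each ordered pair of distinct hypotheses, a timer $\bm{\tau}_{k,i}(\theta)\in\{0,\ldots,R\}$ for each hypothesis, and its decision. Any values in these ranges form an admissible state. At time $i$, the agent performs three steps.

{\em - Diffusion}. Let $\bm{u}_{k,i}(\theta,\theta')$ be $\bm{x}_{k,i}(\theta,\theta')$ clipped to the interval $[-\log T,T]$. For each ordered pair, omitted from the notation, compute
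\begin{equation}\label{eq:diff}
\bm{\nu}_{k,i}=\mathrm{round}\big[(1-\delta)\bm{z}_{k,i-1}+\delta(\bm{u}_{k,i}-D_k)\big],
\qquad
\bm{z}_{k,i}=\sum_{\ell\in\mathcal{N}_{k,i}}a_{\ell k,i}\,\bm{\nu}_{\ell,i}.
\end{equation}
Rounding is toward zero, to a multiple of $T^{-2}$. For $T\ge\sigma$, the range $[-2T,2T]$ is preserved whatever the data.

{\em - Veto}. The agent \emph{vetoes} $\theta$ if $\bm{z}_{k,i}(\theta,\theta')<-\eta$ for some $\theta'\ne\theta$. The timer records the age of the freshest veto it has heard of:
\begin{equation}\label{eq:timer}
\bm{\tau}_{k,i}(\theta)=
\begin{cases}
0,&\text{if $k$ vetoes $\theta$ at time $i$},\\[2pt]
\min\big\{R,\;1+\min_{\ell\in\mathcal{N}_{k,i}}\bm{\tau}_{\ell,i-1}(\theta)\big\},&\text{otherwise}.
\end{cases}
\end{equation}

{\em - Decision}. Call $\theta$ \emph{unopposed} if $\bm{\tau}_{k,i}(\theta)=R$. If exactly one hypothesis is unopposed, the agent adopts it. Otherwise it keeps its previous decision.

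The message of agent $k$ consists of $\bm{\nu}_{k,i}$ and $\bm{\tau}_{k,i-1}$, and takes $O(H^2\log T)$ bits. The agent needs to know only $T$, its own likelihoods, and its own combination weights.

\subsection{DV -- Interpretation}
Recursion \eqref{eq:diff} is essentially ASL run on centered data, with a memory $1/\delta$ much shorter than $T$. An agent vetoes $\theta$ when the evidence for $\theta$ in its vicinity is slightly weaker than $\theta$ predicts. Vetoes travel at one hop per step, and hearing one twice has no effect, so cycles in the graph do no harm.

Silence is what carries the evidence. Doubly stochastic averaging preserves sums. If nobody within range vetoes $\theta$, then the \emph{sum} of the log-likelihood ratios within range must be large, although no agent ever computes that sum.

The role of averaging is to make unanimity possible. As many as $a^{-T}$ agents may be entitled to veto, so a false veto must be more than exponentially unlikely in $T$. The $T$ observations of a single agent do not in general provide this. In a large connected network, however, diffusion pools at least of the order of $\delta^{-3/2}=T^{6/5}$ observations, regardless of the topology.

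\section{Statistical Descriptor of the Trade-Off}
For an integer $0\le t\le i$, the \emph{causal cone} of depth $t$ is
\begin{equation}
\mathcal{K}_{k,i}(t)\triangleq\{(\ell,i-m):0\le m<t,\ \ell\in\B_{k,i}(m)\}.
\end{equation}
It indexes those observations from the last $t$ steps that can influence $\dec_{k,i}$. Its volume and its information are
\begin{equation}
V_{k,i}(t)\triangleq\sum_{m=0}^{t-1}|\B_{k,i}(m)|,
\qquad
I_{k,i}(t;\theta,\theta_0)\triangleq\sum_{m=0}^{t-1}\ \sum_{\ell\in\B_{k,i}(m)}D_\ell(\theta,\theta_0).
\end{equation}
We extend both to real $t$ by linear interpolation, and define the \emph{causal information}
\begin{equation}
I_k(t;\theta,\theta_0)\triangleq\liminf_{i\to\infty}I_{k,i}(t;\theta,\theta_0).
\end{equation}
The limit inferior matches the limit superior in $p_k$, and has no effect in a static network.

\section{Steady-State Analysis}

\subsection{A Limit for All Strategies}
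\begin{theorem}[{\bf Converse}]\label{th:converse}
Let Assumptions~\ref{as:data}--\ref{as:id} hold, and let $0<\epsilon<1$, $T\ge\max\{2r,1\}$, and $\theta\neq\theta_0$. Every strategy satisfying \eqref{eq:switch} has
\begin{equation}
p_k(\theta|\theta_0)\ge\exp\big\{-I_k(T+C_\epsilon\sqrt T;\theta,\theta_0)\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\subsection{Attaining the Limit}
\begin{theorem}[{\bf Universal achievability}]\label{th:main}
There are constants $C$ and $T_0$ with the following property. Let Assumptions~\ref{as:data}--\ref{as:id} hold, and run DV with $T\ge T_0$. Let the agents be in arbitrary admissible states at time $i_0$, and let the later data follow $\theta_0$. Then, for every agent $k$,
\begin{equation}\label{eq:mainadapt}
\P[\dec_{k,i}\ne\theta_0]\le e^{-\sqrt T}\qquad\text{for all } i\ge i_0+T,
\end{equation}
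and, for every $\theta\ne\theta_0$,
\begin{equation}\label{eq:mainlearn}
\limsup_{i\to\infty}\P[\dec_{k,i}=\theta]\le\exp\big\{-I_k(T-CT^{10/11};\theta,\theta_0)\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The two theorems are most easily compared on the time axis. Fix $\epsilon\in(0,1)$. Let ${\sf T}_k(p)$ be the least $T$ for which some strategy lets agent $k$ adapt within $T$ steps with tolerance $\epsilon$, while $p_k(\theta|\theta_0)\le p$ for all $\theta\ne\theta_0$. Let
\begin{equation}
{\sf T}^\star_k(p)\triangleq\inf\{t\ge0: I_k(t;\theta,\theta_0)\ge\log(1/p)\text{ for all }\theta\ne\theta_0\}.
\end{equation}

\begin{corollary}[{\bf Optimal adaptation time}]\label{cor:law}
As $p\to0$,
\begin{equation}
{\sf T}_k(p)=\big(1+o(1)\big)\,{\sf T}^\star_k(p),
\end{equation}
uniformly over all $N$, all agents, and all networks and likelihoods satisfying Assumptions~\ref{as:data}--\ref{as:id} with the given constants. The DV strategy attains this value.
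\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

We point out three consequences.

{\em -- No Conflict Among Agents or Hypotheses}. The converse allows the whole network to serve one agent and one pair of hypotheses, with unlimited messages and advance knowledge of the topology. For a given $T$, a single run of DV matches all these dedicated designs, up to $o(T)$ steps.

{\em -- Sharp Threshold}. The tolerance does not affect the leading term. At a given steady-state accuracy, recovering with probability $0.01$ takes asymptotically as long as recovering with probability $1-e^{-\sqrt T}$.

{\em -- Successive Learning Cycles}. The guarantees do not depend on the past. On a static network, summing \eqref{eq:finite} in Appendix~\ref{app:main} over time shows that a stationary interval of length $n$ contains on average at most
$T+1+n\sum_{\theta\ne\theta_0}\exp\{-I_k(T-CT^{10/11};\theta,\theta_0)\}$
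wrong decisions of agent $k$.

\section{Transient Analysis}\label{sec:transient}
In Theorem~\ref{th:main}, the error bound at the end of the adaptation time is small, but much larger than the steady-state error. The notion of adaptation in~\cite[Corollary~1]{ASL} asks for more, namely that the transient error exponent be a fixed fraction of the steady-state exponent. We now show that Theorem~\ref{th:main} cannot be strengthened in this way by any strategy of the same kind.

Consider agents with identical likelihoods. Call a strategy \emph{anonymous} if all agents start in the same state and run the same deterministic program. The program broadcasts one message per step, and sees only the agent's observations, its self-weight, and the multiset of received (weight, message) pairs. DV with a common initial state is anonymous.

\begin{theorem}[{\bf Limit on transient accuracy}]\label{th:transient}
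Let $H=2$, and let each observation be a bit that equals $\theta-1$ with probability $2/3$, so that both KL divergences equal $D=\frac13\log2$. For every integer $h\ge1$, there are a static network satisfying Assumption~\ref{as:net} with $a=1/4$ and an agent $k$ with $I_k(6h)\ge D\,16^h$ for which the following holds. Every anonymous strategy with messages of $4^h$ bits has
\begin{equation}
\max_\theta\P_\theta[\dec_{k,t}\ne\theta]\ge3^{-29\,t^2\,8^h}\qquad\text{for all }1\le t\le2^h.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:transient}.
\end{IEEEproof}

With $T=6h$, a transient exponent proportional to $I_k(T)$ thus requires at least of the order of $2^{T/12}$ steps, even with exponentially long messages. For ASL on a fixed network, the two notions of adaptation time have the same order. On large networks they can be exponentially far apart.

\section{Illustrative Examples}
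Let $H=2$, and let all agents have the same likelihoods, with both KL divergences equal to $D>0$. On a fixed network, $I_k(T)=NDT-O(1)$ as $T\to\infty$, with a remainder that depends on the network. This gives an exponential law of the form found in~\cite{ASL}. On a $d$-dimensional toroidal grid of side larger than $2T$,
\[
I_k(T)\sim \frac{2^dD}{(d+1)!}\,T^{d+1}.
\]
At a leaf of a complete binary tree of height at least $T$, the ball of radius $n\le T$ has size of order $2^{n/2}$, so $I_k(T)$ has order $2^{T/2}$. No tuning of the step-size lets ASL approach these values.

\begin{theorem}[{\bf Gap between ASL and the optimum}]\label{th:asl}
In this setting, let Assumption~\ref{as:data} hold and let $T\ge2$. Consider ASL with a fixed matrix $A$, supported on the links and self-loops of the graph, and with any $\delta\in(0,1)$ for which agent $k$ satisfies \eqref{eq:switch} with $\epsilon=1/2$. Then, for a constant $C'$ depending only on the likelihoods and on $d$:
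\begin{itemize}
\item[i)] on a $d$-dimensional toroidal grid with symmetric $A$, every agent has
$-\log p_k(\theta|\theta_0)\le C'\,T^{1+d/2}(\log T)^{d/2}$;
\item[ii)] on a complete binary tree with doubly stochastic $A$, the bound
$-\log p_k(\theta|\theta_0)\le C'\,T^2$ applies to at least half of the leaves.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:asl}.
\end{IEEEproof}

Table~\ref{tab} restates these bounds as adaptation times.

\begin{table}[ht]
\def\arraystretch{1.6}
\centering
\caption{Adaptation time needed for steady-state error $e^{-b}$, as $b\to\infty$, on sufficiently large networks.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Network}&\textbf{ASL, as in Theorem~\ref{th:asl}}&\textbf{Optimum, attained by DV}\\\hline
Ring&at least $b^{2/3-o(1)}$&$\sim\sqrt{b/D}$\\\hline
$d$-dimensional grid&at least $b^{2/(d+2)-o(1)}$&$\sim\big((d+1)!\,b/(2^dD)\big)^{1/(d+1)}$\\\hline
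Binary tree (leaves)&at least of order $\sqrt b$&$\sim2\log_2b$\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
To keep its steady-state error below $p$, an agent must wait after a change until its causal cone holds about $\log(1/p)$ nats of new evidence. We proved that it need not wait appreciably longer, and that one local rule with short messages achieves this on every network in a broad class. The exponential law of adaptive social learning is the special case in which the cone covers the whole network for most of the adaptation time.

The result is asymptotic. The parameters in \eqref{eq:param} are chosen for the worst networks, and the value of $T_0$ given by the proof is very large. We make no claim about performance at moderate $T$. The strategy also relies on correct likelihoods and honest agents, since one persistent veto blocks a hypothesis throughout its range. It remains open whether the limit can be attained with short messages when degrees are unbounded, when informative agents are arbitrarily sparse, or when some agents are faulty. The optimal second-order term in Corollary~\ref{cor:law} is also unknown.

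\appendices

\section{}\label{app:lemmas}
When $k$, $i$, and an ordered pair of distinct hypotheses are fixed, we write $\B(m)$, $\mathcal{K}(t)$, $V(t)$, $I(t)$, and $D_\ell$. All matrices $P_{i,m}$ are doubly stochastic, and
\begin{equation}\label{eq:comp}
P_{i,m+n}=P_{i-m,n}\,P_{i,m-1}\qquad(m,n\ge0,\ m+n<i).
\end{equation}

\begin{lemma}[{\bf Geometry of the cone}]\label{lem:geo}
Let $c_0=a^{r+1}\underline D$ and $c_1=a^{r+1}c_0/2$. Then:
\begin{itemize}
\item[P1)] $|\B(m-1)|\le|\B(m)|\le|\B(m-1)|/a$ for $0\le m<i$.
\item[P2)] $I$ is nondecreasing, and $I(\beta t)\le\beta I(t)$ for $0\le\beta\le1$.
\item[P3)] $\sum_\ell[P_{i,m}]_{\ell k}D_\ell\ge c_0$ for $r\le m<i$. In particular, $c_0\le\sigma$.
\item[P4)] $c_1t\le c_1V(t)\le I(t)\le\sigma V(t)$ for $2r\le t\le i$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Positive diagonals give $\B(m-1)\subseteq\B(m)$, and each column of a combination matrix has at most $1/a$ positive entries. This proves P1). The slopes of $I$ are therefore nonnegative and nondecreasing. Thus $I$ is convex with $I(0)=0$, which gives P2).

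For $m\ge r$, write $P_{i,m}=P'P_{i,m-r-1}$ with $P'=P_{i-m+r,r}$. The positive entries of $P'$ are at least $a^{r+1}$, so Assumption~\ref{as:id} gives
\begin{equation}\label{eq:col}
\sum_\ell P'_{\ell j}D_\ell\ge c_0\qquad\text{for every } j.
\end{equation}
Column $k$ of $P_{i,m}$ is a convex combination of columns of $P'$, which proves P3).

Now sum \eqref{eq:col} over $j\in\B(m-r-1)$. These columns of $P'$ are supported in $\B(m)$, and the rows of $P'$ sum to one. Hence
\[
\sum_{\ell\in\B(m)}D_\ell\ge c_0|\B(m-r-1)|\ge c_0a^{r+1}|\B(m)|.
\]
For integer $t\ge2r$, the terms with $r\le m<t$ account for at least half of $V(t)$, so $I(t)\ge c_1V(t)$. The bounds $V(t)\ge t$ and $I(t)\le\sigma V(t)$ are immediate, and all three extend to real $t$ by interpolation.
\end{IEEEproof}

The next lemma is a discrete form of Nash's argument~\cite{Nash}.

\begin{lemma}[{\bf Spreading of the diffusion weights}]\label{lem:nash}
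For all $k$, all $i$, and $0<\delta<1$,
\begin{equation}
\sum_{m=0}^{i-1}\sum_\ell\big(\delta(1-\delta)^m[P_{i,m}]_{\ell k}\big)^2\le\frac{2\delta}{N}+\frac{6\,\delta^{3/2}}{a}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f$ be a probability vector, let $s=\|f\|_2^2$, and let $A$ be any of the matrices $A_i$. Double stochasticity gives
\[
\|f\|_2^2-\|Af\|_2^2=\frac12\sum_{\ell,j,j'}A_{\ell j}A_{\ell j'}(f_j-f_{j'})^2\ge a^2\sum_{(\ell,j):A_{\ell j}>0}(f_\ell-f_j)^2,
\]
where we kept the terms with $j=\ell$ or $j'=\ell$. Suppose that $s\ge2/N$. The set $\{j:f_j>s/2\}$ has fewer than $2/s\le N$ elements, and $\max_jf_j\ge s$. By irreducibility, a simple path with at most $2/s$ links leads from a maximizer of $f$ to the complement of this set. Along it $f$ drops by at least $s/2$. The Cauchy-Schwarz inequality then gives $\|Af\|_2^2\le s-a^2s^3/8$, and hence $\|Af\|_2^{-4}\ge s^{-2}+a^2/4$.

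Column $k$ of $P_{i,m}$ is obtained from a coordinate vector by $m+1$ such multiplications, none of which increases the norm. Therefore
\[
\sum_\ell[P_{i,m}]^2_{\ell k}\le\frac2N+\frac{2}{a\sqrt{m+1}}.
\]
To finish, use $\sum_m(1-\delta)^m=1/\delta$ and $\sum_m(1-\delta)^m/\sqrt{m+1}\le3/\sqrt\delta$. The last bound follows by splitting the sum at $m+1=1/\delta$.
\end{IEEEproof}

\section{}\label{app:converse}
\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
Fix a large $i$, and write $I=I_{k,i}(T;\theta,\theta_0)$ and $V=V_{k,i}(T)$. By induction on time, $\dec_{k,i}$ is a function of the strategy's internal randomness, the data up to time $i-T$, and the data indexed by $\mathcal{K}(T)$. On the $\sigma$-field generated by these variables, the density of $\P_{\theta_0}$ with respect to $\mathbb{Q}_i$ is $e^{-\bm{s}}$, where
\[
\bm{s}=\sum_{(\ell,j)\in\mathcal{K}(T)}\bm{x}_{\ell,j}(\theta,\theta_0).
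\]
Under $\mathbb{Q}_i$, this sum has mean $I$ and variance at most $\sigma^2V$. Put $y=\sigma\sqrt{2V/(1-\epsilon)}$. By Chebyshev's inequality and \eqref{eq:switch}, the event $\{\dec_{k,i}=\theta,\ \bm{s}\le I+y\}$ has $\mathbb{Q}_i$-probability at least $(1-\epsilon)/2$. Thus
\[
\P_{\theta_0}[\dec_{k,i}=\theta]\ge\frac{1-\epsilon}{2}\,e^{-I-y}.
\]
By P4), $1\le\sqrt V\le V/\sqrt T\le I/(c_1\sqrt T)$. Using P2), we obtain
\[
-\log\P_{\theta_0}[\dec_{k,i}=\theta]\le(1+C_\epsilon/\sqrt T)\,I\le I_{k,i}(T+C_\epsilon\sqrt T;\theta,\theta_0).
\]
Taking the limit inferior in $i$ proves the claim.
\end{IEEEproof}

\section{}\label{app:main}
Throughout this appendix, $T$ is large. For the next two lemmas, fix $k$ and $i\ge T$, fix arbitrary admissible states at time $i-T$, and let the data at times $i-T+1,\ldots,i$ follow $\theta_0$.

We start with two deterministic facts. We have $\B_{k,i}(m)=\bigcup_{\ell\in\mathcal{N}_{k,i}}\B_{\ell,i-1}(m-1)$. Induction on $n\le R$ in \eqref{eq:timer} therefore shows that
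\begin{equation}\label{eq:timerchar}
\bm{\tau}_{k,i}(\theta)\ge n\iff\text{for all $0\le m<n$, no agent of $\B(m-1)$ vetoes $\theta$ at time $i-m$.}
\end{equation}
Next, for $i-R<j\le i$ and any ordered pair of distinct hypotheses, define
\begin{equation}\label{eq:zhat}
\widehat{\bm{z}}_{\ell,j}\triangleq\sum_{n=0}^{W-1}\sum_{\ell'}\delta(1-\delta)^n[P_{j,n}]_{\ell'\ell}\,(\bm{u}_{\ell',j-n}-D_{\ell'}).
\end{equation}
Since $R+W=T$, this sum involves only data collected after time $i-T$. Unrolling \eqref{eq:diff} for $W$ steps and using $(1-\delta)^W\le T^{-2}$ gives
\begin{equation}\label{eq:trunc}
|\bm{z}_{\ell,j}-\widehat{\bm{z}}_{\ell,j}|\le2T(1-\delta)^W+T^{-2}/\delta\le3/T.
\end{equation}

\begin{lemma}[{\bf The true hypothesis is rarely opposed}]\label{lem:true}
$\P[\bm{\tau}_{k,i}(\theta_0)<R]\le\frac12e^{-\sqrt T}$.
\end{lemma}
\begin{IEEEproof}
Consider a pair $(\theta_0,\theta)$. The clipped variables satisfy $\bm{u}\ge\bm{x}-\bm{x}^2/T$, so $\E\widehat{\bm{z}}_{\ell,j}\ge-\sigma^2/T$. By \eqref{eq:trunc}, the event $\bm{z}_{\ell,j}<-\eta$ implies $\widehat{\bm{z}}_{\ell,j}-\E\widehat{\bm{z}}_{\ell,j}<-\eta/2$.

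Each variable $\bm{v}=\bm{u}+\log T$ is nonnegative. Since $|\bm u|\le|\bm x|$, we also have $\E\bm{v}^2\le(\sigma+\log T)^2\le4\log^2T$. As in~\cite{Maurer}, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ yields
\[
\E e^{-s(\bm{v}-\E\bm{v})}\le e^{s^2\E\bm{v}^2/2}\le e^{2s^2\log^2T}\qquad(s\ge0).
\]
Independence, Chernoff's bound, and Lemma~\ref{lem:nash} now give
\[
\P[\bm{z}_{\ell,j}<-\eta]\le\exp\left\{-\frac{\eta^2}{32\,(2\delta/N+6\delta^{3/2}/a)\log^2T}\right\}\le\exp\big\{-\min(NT^{0.6},\,T^{1.01})\big\}.
\]
The last step uses $\eta^2/\delta=T^{34/55}$ and $\eta^2/\delta^{3/2}=T^{56/55}$.

By \eqref{eq:timerchar} and P1), the event $\bm{\tau}_{k,i}(\theta_0)<R$ is a union of at most $HT\min(N,a^{-T})$ events of this form. Its probability is therefore at most
\[
HT\max\big\{Ne^{-NT^{0.6}},\ a^{-T}e^{-T^{1.01}}\big\}.
\]
Since $Ne^{-Ny}\le e^{-y}$ for $y\ge1$, this is at most $\frac12e^{-\sqrt T}$ for large $T$, uniformly in $N$.
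\end{IEEEproof}

\begin{lemma}[{\bf Silence certifies the cone}]\label{lem:false}
There is a constant $C_1$ such that, for all $\theta\ne\theta_0$,
\[
\P[\bm{\tau}_{k,i}(\theta)=R]\le\exp\{-I_{k,i}(T-C_1T^{10/11};\theta,\theta_0)\}.
\]
\end{lemma}
\begin{IEEEproof}
All quantities refer to the pair $(\theta,\theta_0)$. Let $F=-\log\P[\bm{\tau}_{k,i}(\theta)=R]$.

\medskip\noindent{\bf Part 1: summing the tests.}
Fix an integer $1\le t\le R-1$, and let
\[
\mathcal{C}=\{(\ell,i-m):1\le m\le t,\ \ell\in\B(m-1)\},\qquad|\mathcal{C}|=V(t).
\]
If $\theta$ is unopposed, then \eqref{eq:timerchar} and \eqref{eq:trunc} give $\widehat{\bm{z}}_{\ell,j}\ge-\eta-3/T$ throughout $\mathcal{C}$. Summing over $\mathcal{C}$, we get
\begin{equation}\label{eq:sum}
\sum_{\ell',j'}\varphi_{\ell',j'}(\bm{u}_{\ell',j'}-D_{\ell'})\ge-(\eta+3/T)V(t),
\end{equation}
with the deterministic weights
\[
\varphi_{\ell',j'}=\sum_{n=0}^{W-1}\delta(1-\delta)^n\sum_{\ell:(\ell,j'+n)\in\mathcal{C}}[P_{j'+n,n}]_{\ell'\ell}.
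\]
The row sums and the column sums of the matrices $P_{j,n}$ give, respectively,
\begin{equation}\label{eq:phi}
0\le\varphi_{\ell',j'}\le1,\qquad(1-T^{-2})V(t)\le\sum\varphi_{\ell',j'}\le V(t).
\end{equation}
Moreover, $\varphi$ is supported in $\mathcal{K}(t+W)$. Indeed, if $\ell\in\B(m-1)$ and $[P_{i-m,n}]_{\ell'\ell}>0$, then $\ell'\in\B(m+n)$ by \eqref{eq:comp}, and here $m+n<t+W$.

Under $\theta_0$ we have $\E e^{\bm{u}}\le\E e^{\bm{x}}+1/T=1+1/T$. For $0\le\varphi\le1$, Jensen's inequality then gives $\E e^{\varphi\bm{u}}\le e^{\varphi/T}$. Exponentiating \eqref{eq:sum} and applying Markov's inequality, we find
\begin{equation}\label{eq:F}
F\ge\sum\varphi_{\ell',j'}D_{\ell'}-(\eta+4/T)V(t).
\end{equation}

\medskip\noindent{\bf Part 2: two lower bounds.}
By P3), each point of $\mathcal{C}$ contributes at least $c_0[(1-\delta)^r-(1-\delta)^W]$ to the sum in \eqref{eq:F}. For large $T$, this gives
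\begin{equation}\label{eq:F1}
F\ge\tfrac12c_0V(t).
\end{equation}
Alternatively, \eqref{eq:phi} and the support of $\varphi$ give
\[
I(t+W)-\sum\varphi_{\ell',j'}D_{\ell'}=\sum_{\mathcal{K}(t+W)}(1-\varphi_{\ell',j'})D_{\ell'}\le\sigma\big[V(t+W)-(1-T^{-2})V(t)\big],
\]
and therefore
\begin{equation}\label{eq:F2}
F\ge I(t)-\sigma\big[V(t+W)-V(t)\big]-2\eta V(t).
\end{equation}

\medskip\noindent{\bf Part 3: choosing the depth.}
Bound \eqref{eq:F1} loses a constant factor, which costs little time if the cone grows quickly. Bound \eqref{eq:F2} is accurate wherever the cone grows slowly. We choose between them by a ball-growing argument of the kind used in~\cite{Awerbuch}. Let
\[
J=\lceil\eta^{-1}\log_2(2\sigma/c_0)\rceil,\qquad t_n=R-1-nW\quad(0\le n\le J).
\]
Since $(J+1)W=O(T^{49/55}\log T)$, we have $t_J\ge T-T^{10/11}>2r$ for large $T$.

Suppose first that $V(t_{n-1})\ge(1+\eta)V(t_n)$ for all $1\le n\le J$. Since $(1+\eta)^{1/\eta}\ge2$, bound \eqref{eq:F1} at $t=t_0$ and P4) give
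\[
F\ge\tfrac12c_0(1+\eta)^JV(t_J)\ge\sigma V(t_J)\ge I(t_J).
\]
Otherwise $V(t_n+W)<(1+\eta)V(t_n)$ for some $1\le n\le J$. With $C_2=(\sigma+2)/c_1$, bound \eqref{eq:F2} at $t=t_n$, P4), and P2) give
\[
F\ge I(t_n)-(\sigma+2)\eta V(t_n)\ge(1-C_2\eta)I(t_n)\ge I\big((1-C_2\eta)t_J\big).
\]
Because $\eta T=T^{10/11}$, in both cases $F\ge I(T-(1+C_2)T^{10/11})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Put $s=T-C_1T^{10/11}$ and $\epsilon_T=e^{-\sqrt T}$. For $j\ge i_0+T$, let $\mathcal{G}_j$ be the event that $\theta_0$ is the only unopposed hypothesis at agent $k$ and time $j$. Lemmas~\ref{lem:true} and~\ref{lem:false} hold for arbitrary states, so they hold conditionally on the history $\mathcal{F}_{j-T}$ up to time $j-T$. Using P4),
\begin{equation}\label{eq:G}
\P[\mathcal{G}_j^c\mid\mathcal{F}_{j-T}]\le\tfrac12\epsilon_T+He^{-c_1s}\le\epsilon_T.
\end{equation}
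On $\mathcal{G}_j$ the agent decides $\theta_0$, which proves \eqref{eq:mainadapt}.

Suppose now that $\dec_{k,i}=\theta\ne\theta_0$ for some $i\ge i_0+T$. Consider the last time $j\in[i_0+T,i]$ at which exactly one hypothesis was unopposed. If there is such a time, that hypothesis was $\theta$, and the events $\mathcal{G}_{j+T},\mathcal{G}_{j+2T},\ldots$ all failed up to time $i$. If there is none, the events $\mathcal{G}_{i_0+T},\mathcal{G}_{i_0+2T},\ldots$ all failed up to time $i$. Lemma~\ref{lem:false} and repeated use of \eqref{eq:G} give
\begin{equation}\label{eq:finite}
\P[\dec_{k,i}=\theta]\le\epsilon_T^{\lfloor(i-i_0)/T\rfloor}+\sum_{j=i_0+T}^{i}e^{-I_{k,j}(s;\theta,\theta_0)}\,\epsilon_T^{\lfloor(i-j)/T\rfloor}.
\end{equation}
Since $\sum_{n\ge0}\epsilon_T^{\lfloor n/T\rfloor}\le2T$, the limit superior of \eqref{eq:finite} is at most $2Te^{-I_k(s;\theta,\theta_0)}$.

Finally, let $s'=c_1^{-1}\log(2T)$. By P2) and P4),
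\[
I_{k,j}(s-s')\le(1-s'/s)I_{k,j}(s)\le I_{k,j}(s)-\log(2T).
\]
As $s'\le T^{10/11}$ for large $T$, the factor $2T$ is absorbed and \eqref{eq:mainlearn} holds with $C=C_1+1$.
\end{IEEEproof}

\section{}\label{app:cor}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:law}]
Write ${\sf T}^\star={\sf T}^\star_k(p)$, which is finite by P4). By P1), $I_k(t)\le\sigma ta^{-t}$ for integer $t$. Hence ${\sf T}^\star\to\infty$ uniformly as $p\to0$.

An agent that adapts within ${\sf T}_k(p)$ steps also adapts within $T=\max\{{\sf T}_k(p),2r,1\}$ steps. Theorem~\ref{th:converse}, applied to every pair, gives $T+C_\epsilon\sqrt T\ge{\sf T}^\star$. This proves the lower bound.

For the upper bound, run DV with $T=\lceil{\sf T}^\star+2C({\sf T}^\star)^{10/11}\rceil$. For small $p$ we have $T\ge T_0$, $e^{-\sqrt T}\le\epsilon$, and $T-CT^{10/11}>{\sf T}^\star$. Theorem~\ref{th:main} then gives ${\sf T}_k(p)\le T$.
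\end{IEEEproof}

\section{}\label{app:transient}
\begin{IEEEproof}[Proof of Theorem~\ref{th:transient}]
The proof is an indistinguishability argument in the tradition of~\cite{Angluin}. The agents cannot tell one source heard many times from many sources heard once.

\medskip\noindent{\bf Part 1: the network.}
We first build an acyclic directed \emph{core}. A \emph{source} is a complete binary tree of depth $3h$, directed toward its root. Agent $k$ is the root of a complete binary tree of depth $h$, also directed toward the root, whose $2^h$ leaves are called \emph{hubs}. Each hub has two inputs.
\begin{itemize}
\item The first comes from the root of a source private to that hub, through a chain of $h$ intermediate agents.
\item The second comes from a single shared source. The root of that source is also the root of an outward complete binary tree of depth $h$, and each leaf of this tree feeds one hub.
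\end{itemize}
Both inputs thus pass through $h$ intermediate agents of in-degree one.

All in-degrees and out-degrees in the core are at most two. Raise them to three by joining missing out-links to missing in-links with disjoint directed paths, each having $2^h$ new agents. Every core agent misses at least one link of each kind, so some of these paths can be used to join all core agents in a cycle. Give every link weight $1/4$ and put the remainder on the self-loops. Then Assumption~\ref{as:net} holds. The private sources have $16^h$ leaves in total, each within $5h+1\le6h$ hops of $k$. Hence $I_k(6h)\ge D\,16^h$.

\medskip\noindent{\bf Part 2: two events with the same decision.}
Fix $t\le2^h$, and call the first $t$ messages of an agent its \emph{transcript}. Assign to each core agent the first $t$ observations of itself and of the last $t$ agents of each added path entering it. These blocks of observations are disjoint, and each has at most $4t^2$ elements. The added paths are too long to be crossed in $t$ steps. Therefore the transcript of a core agent, and its decision at time $t$, are determined by its block and by the messages of its in-neighbors in the core.

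In particular, the transcript of the root of a source is a function of the blocks of that source, and the function is the same for all sources. Let $\omega_\theta$ be its most likely value under $\theta$. This value has $\P_\theta$-probability at least $2^{-4^ht}$.

Let $\mathcal{E}_1$ be the event that
\begin{itemize}
\item every private source produces $\omega_1$;
\item the blocks of the shared source take one fixed value that produces $\omega_2$;
\item all other blocks consist of zeros.
\end{itemize}
Define $\mathcal{E}_2$ by exchanging $\omega_1$ and $\omega_2$. At most $7\cdot8^h$ core agents lie outside the private sources, so independence gives, for $\theta=1,2$,
\[
\P_\theta[\mathcal{E}_\theta]\ge2^{-8^ht}\cdot3^{-28\,t^28^h}\ge3^{-29\,t^28^h}.
\]
On either event, the $h$ intermediate agents transform a source transcript $\omega$ into $f(\omega)$, with the same function $f$ on the private and the shared routes. Each hub thus receives the unordered pair $\{f(\omega_1),f(\omega_2)\}$ on both events. By anonymity, the hubs send the same transcripts on $\mathcal{E}_1$ and $\mathcal{E}_2$, and so $k$ makes the same decision. That decision is wrong for one of the two hypotheses.
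\end{IEEEproof}

\section{}\label{app:asl}
\begin{IEEEproof}[Proof of Theorem~\ref{th:asl}]
For the pair $(\theta,\theta_0)$, recursion \eqref{eq:asl} gives
\begin{equation}\label{eq:lam}
\bm{\lambda}_{k,i}=\sum_{m=0}^{i-1}\sum_\ell\delta(1-\delta)^m[A^{m+1}]_{\ell k}\,\bm{x}_{\ell,i-m}+o(1),
\end{equation}
where the last term is deterministic and vanishes as $i\to\infty$.

\medskip\noindent{\bf Part 1: the step-size cannot be small.}
Suppose that $\delta T\le\kappa$. Under $\mathbb{Q}_i$, the post-change data have total weight at most $\kappa$ in \eqref{eq:lam}. The mean of $\bm{\lambda}_{k,i}$ is then at most $-(1-2\kappa)D+o(1)$, and its variance is at most $\sigma^2\delta\le\sigma^2\kappa$. For a small enough $\kappa>0$, depending only on $D$ and $\sigma$, Chebyshev's inequality gives $\mathbb{Q}_i[\bm{\lambda}_{k,i}\ge0]<1/2$ for large $i$. This contradicts \eqref{eq:switch}, so $\delta>\kappa/T$.

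\medskip\noindent{\bf Part 2: a local fluctuation causes an error.}
Since $\E_{\theta_0}e^{\bm{x}}=1$ and $\bm{x}$ is not almost surely zero, there is $y>0$ with $q\triangleq\P_{\theta_0}[\bm{x}\ge y]>0$. Let
\[
\gamma=\min\{1/8,\ y/(16\sigma)\},\qquad M=\lceil\kappa^{-1}T\log(1/\gamma)\rceil,
\]
so that $(1-\delta)^M\le\gamma$. Suppose that a set of agents $\mathcal{S}$ satisfies
\begin{equation}\label{eq:trap}
\sum_{\ell\notin\mathcal{S}}[A^n]_{\ell k}\le\gamma\qquad\text{for }1\le n\le M.
\end{equation}
The terms of \eqref{eq:lam} with $\ell\in\mathcal{S}$ and $m<M$ have total weight at least $1-2\gamma\ge3/4$. Under $\theta_0$, they sum to at least $3y/4$ with probability at least $q^{M|\mathcal{S}|}$. The sum of the other terms is independent of them and has expected absolute value at most $2\gamma\sigma\le y/8$. It is thus at least $-y/4$ with probability at least $1/2$. When both events occur, $\bm{\lambda}_{k,i}>0$ for large $i$. Hence
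\begin{equation}\label{eq:asllow}
p_k(\theta|\theta_0)\ge\tfrac12\,q^{M|\mathcal{S}|}.
\end{equation}

\medskip\noindent{\bf Part 3: grids.}
For a symmetric stochastic matrix supported on a graph, the Varopoulos-Carne bound~\cite{Carne} states that $[A^n]_{\ell k}\le2\exp\{-\mathrm{dist}(\ell,k)^2/(2n)\}$. At most $(2M+1)^d$ agents lie within $M$ hops of $k$. Thus \eqref{eq:trap} holds for the ball around $k$ of radius $\sqrt{2M\log(2(2M+1)^d/\gamma)}$. This ball has $O((T\log T)^{d/2})$ agents, and \eqref{eq:asllow} gives claim i).

\medskip\noindent{\bf Part 4: trees.}
Let $h$ be the least integer with $2^h\ge2M/\gamma$. If the tree has height at most $h$, take $\mathcal{S}$ to be the whole tree. Otherwise, partition the leaves among the subtrees of height $h$, and let $\mathcal{S}$ be one of these subtrees, with root $v$.

Consider the random walk that moves from $j$ to $\ell$ with probability $a_{\ell j}$. Started at $k\in\mathcal{S}$, it can leave $\mathcal{S}$ only through $v$. The left side of \eqref{eq:trap} is therefore at most $e_k\triangleq\sum_{n=0}^{M-1}[A^n]_{vk}$. Since the rows of $A^n$ sum to one, $\sum_ke_k\le M$. So at most $M/\gamma\le2^{h-1}$ of the $2^h$ leaves of $\mathcal{S}$ violate \eqref{eq:trap}. In both cases $|\mathcal{S}|<2^{h+1}=O(T)$, and \eqref{eq:asllow} gives claim ii).
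\end{IEEEproof}

\end{document}
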